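# OPTIMAL SETTLING-TIME EXPONENTS AND CONTROL ENERGY FOR SMOOTH STRONGLY CONVEX OPTIMIZATION IN CONTINUOUS TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** The settling time of a fixed-time optimization dynamics can be made arbitrarily small by rescaling time. This paper determines how much acceleration remains when the control effort is limited. The search point is a chain of $m\ge2$ integrators. It starts at rest within distance $R$ of the minimizer of an unknown smooth strongly convex function with condition number $\kappa$, and it observes the function only along its own path. For deterministic controllers in dimension at least $m\sqrt\kappa$, we prove that the optimal worst-case settling time under an input bound $A$ is $\kappa^{\frac12-\frac3{4m}+o(1)}(R/A)^{1/m}$ as $\kappa\to\infty$. For second-order dynamics the exponent is $1/8$, and the least control energy needed to settle at time $T$ is of order $\sqrt\kappa R^2/T^3$. An explicit time-varying dynamics attains this order, whereas every time rescaling of the gradient flow needs at least order $\kappa R^2/T^3$ in the worst case.

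**Keywords.** Bounded input; Control energy; Fixed-time convergence; Lower complexity bounds; Second-order dynamics.

## 1. INTRODUCTION

Differential equations are now a standard tool for designing and explaining optimization methods. Su, Boyd, and Candès [21] modeled Nesterov's method by a second-order equation, and Hessian-driven damping [2] was later used to refine this model [5, 18]. In discrete time, acceleration has a precise meaning. For a smooth strongly convex function with condition number $\kappa$ in high dimension, order $\sqrt\kappa$ gradient evaluations are necessary and sufficient to halve the error [13, 14]. In continuous time, any rate can be improved by running the same curve faster [22].

Finite-time and fixed-time dynamics make full use of this freedom. Cortés [6] obtained finite-time convergence by normalizing the gradient flow. Building on the fixed-time stability of Polyakov [16], Garg and Panagou [7] obtained settling times that are bounded independently of the initial point. With time-varying gains, the settling time can even be prescribed [20].

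Momentum was added to these dynamics in the hope of further acceleration; see [3] and, more recently, [19, 23]. Nguyen, Eberhard, Yu, and Li [15] asked whether time-varying coefficients can improve second-order dynamics. They proposed a class of fixed-time systems for smooth strongly convex functions and reported numerical gains. Settling times alone cannot decide such a question, because larger gains always shorten them. One has to compare dynamics at equal control effort, and to know the best performance that this effort allows.

Several earlier works come close to this problem. Muehlebach and Jordan [12] derived continuous-time lower bounds for smooth autonomous systems by normalizing their linearization at the minimizer. That argument concerns asymptotic rates and does not apply to fixed-time feedback. Ross [17] generated accelerated methods from an optimal control problem for the double integrator. Mudrik, Kaminer, and Khargonekar [11] studied a discrete minimum-time problem in which the objective is known. To our knowledge, the dependence on $\kappa$ of the optimal settling time for an unknown objective has not been determined.

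We determine its exponent. Let the search point obey $x^{(m)}=u$ with $m\geq2$ and $\|u\|\le A$, and let it start at rest within distance $R$ of the minimizer. We allow every deterministic controller that observes the objective only along the path of $x$. In dimension $d\ge m\sqrt\kappa$, the optimal worst-case settling time is
$$
\kappa^{\rho_m+o(1)}\Big(\frac RA\Big)^{1/m},\qquad \rho_m:=\frac12-\frac3{4m}
$$
(Theorem 4.1). The exponent is $1/8$ for second-order dynamics, and it tends to the discrete exponent $1/2$ as the order grows. For $m=2$ and the same dimensions, the least energy $\int_0^T\|u\|^2dt$ that guarantees settling at time $T$ is $\sqrt\kappa R^2/T^3$ up to absolute constants (Theorem 3.1). Time rescalings of the gradient flow, and of a constant-coefficient case of the dynamics in [15], need at least order $\kappa R^2/T^3$ (Proposition 5.1). Suitably designed momentum therefore saves a factor of at least order $\sqrt\kappa$ that no change of clock can supply.

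Our lower bound adapts the smoothed maximum of linear functions used in [4, 8] to a continuum of measurements. The energy bound is a new estimate for a time change of the flow of Chen and Luo [5]. The main construction is the controller with bounded input. It uses relaxation steps for linear inequalities [10], and it reproduces the $N^{3/2}$ range of $N$ steps known from ball-oracle acceleration [4]. The new difficulty is that a moving plant cannot afford to return to an earlier point after each unsuccessful step. We overcome it with a dyadic memory of past points, reminiscent of the meeting points of interactive coding [9].

The paper is organized as follows. Section 2 sets up the model and proves the lower bound. Section 3 presents second-order dynamics with optimal energy, and Section 4 constructs the controller with bounded input. Section 5 compares these results with time-rescaled flows.

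## 2. SETTLING TIME AND CONTROL EFFORT REVISITED

Let $\mathscr F_{\mu,L}$ be the set of $\mu$-strongly convex functions $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient, and let $\kappa=L/\mu$. We write $x^*$ for the minimizer and $f^*=f(x^*)$. We place the initial point at the origin and denote by $\mathscr F_{\mu,L}(R)$ the subclass with $\|x^*\|\le R$. For $m\ge 2$, a *trajectory* is a solution of
$$
x^{(m)}(t)=u(t),\qquad x(0)=\dot x(0)=\dots=x^{(m-1)}(0)=0, \tag{2.1}
$$
with $u$ locally square integrable. It *settles in time $T$* if $x(t)=x^*$ for all $t\ge T$.

**Definition 2.1.** A *causal algorithm* on a class of functions assigns a trajectory $x_f$ to each $f$ in the class, with the following property. If $\tilde f$ is in the class and equals $f$ on a neighborhood of $x_f([0,t])$, then $x_{\tilde f}=x_f$ on $[0,t]$.

This definition allows time-varying gains, discontinuous feedback, unlimited memory, and measurements of all available derivatives of $f$ at the current position. Throughout, $c$ and $C$ denote positive absolute constants, and $C_m$ depends only on $m$. Their values may change from line to line.

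**Theorem 2.1** (Lower bound on control energy)**.** *Let $\kappa\ge33$, $d\ge m\sqrt\kappa$, $T>0$, and*
$$
N=\Big\lfloor\sqrt{(\kappa-1)/32}\Big\rfloor,\qquad E=\frac{N^{2m-3}R^2}{2^{2m+11}\,T^{2m-1}}.
$$
*Suppose that a causal algorithm satisfies $\int_0^T\|u\|^2dt\le E$ for all $f\in\mathscr F_{\mu,L}(R)$. Then, for some $f$ in this class,*
$$
f(x_f(t))-f^*\ge\mu R^2/8\quad\text{for all }t\in[0,T]. \tag{2.2}
$$

*Proof.* Set $a=R/\sqrt{2N}$, $\delta=a/(32N)$, and $G=\mu Na$. Then $Ga=\mu R^2/2$ and $G/\delta\le L-\mu$. For orthonormal vectors $e_1,\dots,e_i$, define
$$
h_i(y)=\max\Big\{-a,\ \max_{j\le i}\big(\langle e_j,y\rangle-6j\delta\big)\Big\},\qquad
f_i(x)=G\min_y\Big\{h_i(y)+\frac{\|y-x\|^2}{2\delta}\Big\}+\frac\mu2\|x\|^2 .
$$
The minimum is the Moreau envelope of a convex 1-Lipschitz function. It is convex, has a $1/\delta$-Lipschitz gradient, lies between $h_i(x)-\delta/2$ and $h_i(x)$, and is attained within distance $\delta$ of $x$. Since $f_i(0)\le0$ and $f_i(x)\ge-Ga+\frac\mu2\|x\|^2$, we have $f_i\in\mathscr F_{\mu,L}(R)$. Moreover,
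$$
|\langle e_{i-1},x\rangle|\le\delta\ \text{ and }\ |\langle e_i,x\rangle|\le\delta\quad\Longrightarrow\quad f_i=f_{i-1}\text{ on }B(x,\delta), \tag{2.3}
$$
because in that case $h_i=h_{i-1}$ on $B(x,2\delta)$.

We construct vectors $e_i$, times $0=t_0\le\dots\le t_N\le T$, and a path $x$ that agrees with $x_{f_i}$ on $[0,t_i]$. Let
$$
W_i=\operatorname{span}\{x^{(r)}(t_j):0\le r<m,\ 0\le j<i\}.
$$
We maintain the properties
$$
e_i\perp W_i,\qquad \operatorname{dist}(x(t),W_i)\le\delta\quad\text{for }t\in[0,t_i]. \tag{2.4}
$$

At step $i$, choose a unit vector $e_i$ orthogonal to $W_i$ and to $e_1,\dots,e_{i-1}$. This is possible since $d\ge(m+1)N$. If $i\geq2$, then (2.3), property (2.4) at step $i-1$, and causality show that $x_{f_i}=x$ on $[0,t_{i-1}]$. Continue $x$ along $x_{f_i}$ up to the largest time $t_i\le\min\{T,t_{i-1}+2T/N\}$ such that $\int_{t_{i-1}}^{t_i}\|u\|^2dt\le2E/N$.

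The Taylor polynomial of $x$ of degree $m-1$ at $t_{i-1}$ takes values in $W_i$. By the Cauchy–Schwarz inequality, its remainder on $[t_{i-1},t_i]$ has norm at most
$$
(2T/N)^{m-1/2}(2E/N)^{1/2}=\delta .
$$
Since $W_{i-1}\subseteq W_i$, this proves (2.4).

If $t_N<T$, then each of the $N$ intervals has length $2T/N$ or energy $2E/N$. This gives $t_N/T+E^{-1}\int_0^{t_N}\|u\|^2dt\ge2$, a contradiction. Hence $t_N=T$, and (2.4) yields, for all $t\le T$,
$$
f_N(x(t))\ge-G\big(\delta+6N\delta+\delta/2\big)\ge-Ga/4 .
$$
On the other hand, $f_N(-a\sum_{j\le N}e_j)\le-Ga+\mu Na^2/2=-Ga/2$. Thus (2.2) holds for $f=f_N$. □

**Corollary 2.1.** *Let $\kappa\ge33$, $d\ge m\sqrt\kappa$, and $T\le\frac1{200}\kappa^{\rho_m}(R/A)^{1/m}$. For every causal algorithm on $\mathscr F_{\mu,L}(R)$ with $\|u\|\le A$, some $f$ in this class satisfies (2.2).*

*Proof.* The energy is at most $A^2T$. The inequality $A^2T\le E$ is equivalent to $T\le2^{-1-11/(2m)}N^{2\rho_m}(R/A)^{1/m}$, which holds because $N\ge\sqrt\kappa/12$. □

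## 3. SECOND-ORDER FIXED-TIME DYNAMICS WITH OPTIMAL ENERGY

Let $m=2$ and fix $T>0$. For $t\in[0,T)$, define
$$
\tau=\frac t{T-t},\qquad \sigma=\ln(1+\kappa\tau^8),\qquad \alpha=\dot\sigma,\qquad \gamma=\mu+Le^{-\sigma},\qquad \beta=\frac1{\sqrt{L\gamma}} .
$$
We consider the dynamics
$$
\begin{cases}
\dot x=\alpha(t)\big(z-x-\beta(t)\nabla f(x)\big),\\[2pt]
\dot z=\dfrac{\alpha(t)}{\gamma(t)}\big(\mu(x-z)-\nabla f(x)\big),\\[4pt]
x(0)=z(0)=0 .
\end{cases} \tag{3.1}
$$
In the time variable $\sigma$, this is the flow of [5] with a particular choice of $\beta$. As in [20], the gain $\alpha$ is unbounded near $T$. The coefficients do not depend on the distance to the minimizer.

In this section, primes denote derivatives in $\sigma$, and we write
$$
R=\|x^*\|,\qquad r(\sigma)^2=R^2\min\{1,\kappa e^{-\sigma}\},\qquad B(\sigma)=e^{|\sigma-\ln\kappa|/8}.
$$

**Lemma 3.1.** *Let $f\in\mathscr F_{\mu,L}$. Then (3.1) has a unique solution on $[0,T)$, and $\|x-x^*\|+\|x'\|\le Cr$. For every integer $j\ge0$,*
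$$
\sup_{[j,j+1]}\|x'\|^2+\int_j^{j+1}\|x''\|^2d\sigma\le C\sqrt\kappa\,R^2B(j)^{-4}. \tag{3.2}
$$

*Proof.* On compact subintervals of $[0,T)$, the vector field is continuous and globally Lipschitz in $(x,z)$. This gives existence and uniqueness.

Put $g=\nabla f(x)$ and, following [5], $V=f(x)-f^*+\frac\gamma2\|z-x^*\|^2$. Since $\gamma'=\mu-\gamma$, strong convexity gives
$$
\begin{aligned}
V'&=-\langle g,x-x^*\rangle+\tfrac\mu2\|x-x^*\|^2-\tfrac\mu2\|x-z\|^2-\tfrac\gamma2\|z-x^*\|^2-\beta\|g\|^2\\
&\le-V-\beta\|g\|^2 .
\end{aligned} \tag{3.3}
$$
Hence $V\le\frac32LR^2e^{-\sigma}$ and $2V/\gamma\le3r^2$. Using $\|g\|^2\le2LV$, we see that $\|z-x^*\|^2$ and $\beta^2\|g\|^2$ are at most $3r^2$.

Next, $(\|x-x^*\|^2)'\le\|z-x^*\|^2-\|x-x^*\|^2$, so $\|x-x^*\|^2\le3R^2$. Together with $\|x-x^*\|^2\le2V/\mu$, this gives $\|x-x^*\|^2\le3r^2$. It follows that $\|z-x\|+\|x'\|\le Cr$.

The function $g$ is locally Lipschitz in $\sigma$, and $0\le\beta'\le\beta$. Therefore, almost everywhere,
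$$
x''=-g/\gamma-\beta g'+q,\qquad\|q\|\le Cr. \tag{3.4}
$$
On $[j,j+1]$, the functions $\gamma,\beta,r$ stay within a constant factor of their values $\gamma_j,\beta_j,r_j$ at $j$. Integrating (3.3) gives
$$
\int_j^{j+1}\|g/\gamma\|^2d\sigma\le\frac{Cr_j^2}{\beta_j\gamma_j}.
$$
Taking the inner product of (3.4) with $x'$ gives
$$
\beta\langle g',x'\rangle=-\Big(\frac{\|x'\|^2}2+\frac{f(x)-f^*}\gamma\Big)'+\Big(\frac1\gamma\Big)'(f(x)-f^*)+\langle q,x'\rangle .
$$
Since $0\le(1/\gamma)'\le1/\gamma$, the integral of the right-hand side over $[j,j+1]$ is at most $Cr_j^2$. Cocoercivity of $\nabla f$ implies $\|g'\|^2\le L\langle g',x'\rangle$ almost everywhere. Hence
$$
\int_j^{j+1}\|\beta g'\|^2d\sigma\le CL\beta_jr_j^2 .
$$

Now $L\beta=1/(\beta\gamma)=\sqrt{L/\gamma}\ge1/\sqrt2$, so the left-hand side of (3.2) is at most $Cr_j^2\sqrt{L/\gamma_j}$. The bound $L/\gamma_j\le\min\{e^j,\kappa\}$ completes the proof. □

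**Theorem 3.1** (Fixed-time convergence with optimal energy)**.** *For every $d$ and every $f\in\mathscr F_{\mu,L}$, the solution $x$ of (3.1), extended by $x^*$ for $t\ge T$, is a trajectory of (2.1) with $m=2$, and*
$$
\int_0^T\|\ddot x\|^2dt\le C\,\frac{\sqrt\kappa\,\|x^*\|^2}{T^3}.
$$
*Conversely, let $\kappa\ge33$, $d\ge2\sqrt\kappa$, and $R>0$. Every causal algorithm that settles in time $T$ on $\mathscr F_{\mu,L}(R)$ uses energy at least $c\sqrt\kappa R^2/T^3$ on some function of this class.*

*Proof.* Let $b=(\tau^8+1/\kappa)^{1/8}$. Then $B=\max\{b,1/b\}$ and $\tau\le b\le1+\tau$. Direct differentiation gives
$$
0\le\frac{d\sigma}{d\tau}\le\frac8b,\qquad\Big|\frac{d^2\sigma}{d\tau^2}\Big|\le\frac C{b^2},\qquad\dot\tau=\frac{(1+\tau)^2}T,\qquad\ddot\tau=\frac{2(1+\tau)^3}{T^2}.
$$
Thus $\alpha\le CB/T$ and $|\dot\alpha|\le CB^2/T^2$. Also, $t\le Tb$ and $T-t\le T/b$, so $\sigma$ spends time at most $CT/B(j)$ in $[j,j+1]$.

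We have $\ddot x=\alpha^2x''+\dot\alpha x'$. By (3.2), the energy spent while $\sigma\in[j,j+1]$ is at most
$$
2\int\alpha^3\|x''\|^2d\sigma+2\int\dot\alpha^2\|x'\|^2dt\le\frac{C\sqrt\kappa\,\|x^*\|^2}{T^3B(j)} .
$$
The energy bound follows from $\sum_jB(j)^{-1}\le C$. Moreover, $\dot x(0)=0$ because $\alpha(0)=0$. As $t\uparrow T$, we have $x\to x^*$ and $\|\dot x\|\le CBr/T\to0$. The extension is therefore a trajectory. The converse follows from Theorem 2.1 with $m=2$. □

## 4. DYNAMICS WITH BOUNDED INPUT

Theorem 3.1 controls the input only in mean square. Under a pointwise bound, the plant overshoots when it meets a steep part of $f$, and stopping after each overshoot is too slow. Our controller keeps moving and steers from convex combinations of earlier points. We first describe how these points are selected.

Let $M=2^J\geq8$ and $\Lambda>0$. A *block* is a subset of $\{0,\dots,M-1\}$ of the form $\{l2^r,\dots,(l+1)2^r-1\}$. Given positive numbers $H_0,\dots,H_i$, let $I_i$ be the largest block containing $i$ such that $H_i\le H_j$ for all $j\in I_i$ with $j\le i$.

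If $I_i$ is the whole set, put $j_i=-1$ and $H_{-1}=0$. Otherwise, maximality forces $I_i$ to be the right half of a larger block, and we let $j_i$ minimize $H_j$ over the left half. In both cases $H_{j_i}<H_i$. Finally, put $\theta_i=\min\{1,\Lambda/|I_i|\}$.

**Lemma 4.1.** *Let $P>1$, $\Lambda\ge8J\ln P$, and $H_0,\dots,H_{M-1}\in(0,P]$. Call an index $i\in\{0,\dots,M-2\}$ good if*
$$
H_{i+1}=(1-\theta_i)H_i+\theta_iH_{j_i}-1 .
$$
*Then at least $M/16$ of these indices are not good.*

*Proof.* Let $q$ be the number of indices that are not good. A good index satisfies $H_{i+1}<H_i$. We count the good indices in two cases.

*Case 1: $|I_i|\le4$.* Then $j_i\ge\max\{0,i-7\}$. Since $H_{j_i}<H_i$, one of $j_i,\dots,i-1$ is not good. Hence there are at most $7q$ such indices $i$.

*Case 2: $|I_i|\ge8$.* Fix a block $I$, and let $i_1<\dots<i_r$ be the good indices with $I_i=I$. They share the same values $H=H_{j_i}$ and $\theta=\theta_i$. Put $G_l=H_{i_l}-H\in(0,P]$. For $l<r$, the index $i_l+1$ belongs to $I$ and is at most $i_{l+1}$. Hence
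$$
G_{l+1}\le H_{i_l+1}-H=(1-\theta)G_l-1 .
$$
If $r\ge2$, it follows that $(1-\theta)^{r-1}P>1$, and in particular $\theta=\Lambda/|I|<1$. Thus, for any $r$,
$$
r\le1+\frac{|I|\ln P}\Lambda\le1+\frac{|I|}{8J}.
$$
The possible blocks $I$ are the whole set and the right halves of size at least $8$. There are at most $1+M/8$ of them, and their total size is at most $JM$. This case therefore contributes at most $1+M/4$ indices.

Altogether, $M-1\le8q+1+M/4$, which gives $q\ge M/16$. □

We now fix the parameters. Let $a=\lceil\log_2(2\sqrt\kappa)\rceil$, and let $\Lambda$ be the least power of two such that $\Lambda\geq1$ and $\Lambda\ge40a^2\log_2^2(768\Lambda)$. Put $S_0=0$ and $S_k=\min\{a,1+\lfloor5S_{k-1}/4\rfloor\}$, and let $K$ be the first index with $S_K=a$. Define
$$
M_k=128\Lambda\,2^{S_k-S_{k-1}},\qquad n_0=1,\quad n_k=3M_kn_{k-1},\qquad \ell_k=(9\Lambda)^{K-k}n_k,\qquad P=n_K^5,
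$$
$$
w_0=\frac1{\ell_0},\quad w_k=\frac{\sqrt{M_k}}{12}w_{k-1},\qquad\eta_k=w_{k-1}\ell_k,\qquad D_0=1,\quad D_k=M_k(\eta_k+D_{k-1}).
$$
We also write
$$
\Xi(\kappa)=\exp\big(C(\ln\ln(\kappa+20))^2\big)=\kappa^{o(1)}.
$$

**Lemma 4.2.** *For $1\le k\le K$, the following hold:*

*(1) $\Lambda\ge8\log_2M_k\,\ln P$ and $\ell_{k-1}=3\Lambda\ell_k/M_k\le\ell_k/2$.*

*(2) $D_k\le2^{19}\Lambda^2n_{k-1}^2\le4n_k^2$.*

*(3) $w_K\sqrt{n_K}\ge2\sqrt\kappa$ and $\sqrt\kappa\le n_K\le\Lambda n_K\le\Xi(\kappa)\sqrt\kappa$.*

*Proof.* We have $n_k=(384\Lambda)^k2^{S_k}$, $K\le\min\{a,2+\log_{5/4}a\}$, and $\Lambda\le Ca^3$.

(1): The first inequality follows from $\log_2M_k\le\log_2n_K\le a\log_2(768\Lambda)$. The rest follows from the definitions.

(2): Since $S_k-S_{k-1}\le1+S_{k-1}/4$, we have $M_k\le256\Lambda n_{k-1}^{1/4}$. Since $w_{k-1}\le\sqrt{n_{k-1}}\,w_0$, we have $\eta_k\le\sqrt{n_{k-1}}\,n_k$. Therefore
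$$
\frac{D_k}{n_k}\le256\Lambda n_{k-1}^{3/4}+\frac{D_{k-1}}{3n_{k-1}},
$$
and induction gives $D_k/n_k\le512\Lambda n_{k-1}^{3/4}$. Now use $384\Lambda n_{k-1}\le n_k\le768\Lambda n_{k-1}^{5/4}$.

(3): We have $w_K\sqrt{n_K}\ge(108\Lambda)^{-K}\prod_kM_k\ge2^a$. The other bounds follow from $2\sqrt\kappa\le2^a\le4\sqrt\kappa$ and the estimates for $K$ and $\Lambda$. □

In the next two statements, $f$ is convex with 1-Lipschitz gradient, and
$$
F(t,y)=f(y)+2t .
$$
This function is jointly convex. A *line* is an affine map $\xi:\mathbb R\to\mathbb R^d$. The plant is *on* $\xi$ at time $t$ if $x^{(r)}(t)=\xi^{(r)}(t)$ for $0\le r<m$. Since $m\ge2$, staying on a line requires no input.

**Lemma 4.3.** *Let $F(t_b,\xi(t_b))\le\phi$, $0\le t'-t_b\le\ell$, and $\varrho,\ell>0$. Suppose that $\langle\nu,y-\xi(t')\rangle\ge\varrho$ whenever $F(t',y)\le\phi$. Then $\langle\nu,y-\xi(t)\rangle\ge\varrho(t-t_b)/\ell$ whenever $t\ge t'$, $t>t_b$, and $F(t,y)\le\phi$.*

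*Proof.* We have $F\le\phi$ on the segment from $(t_b,\xi(t_b))$ to $(t,y)$. Its point at time $t'$ gives $\frac{t'-t_b}{t-t_b}\langle\nu,y-\xi(t)\rangle\ge\varrho$. □

A *task of level $k$* consists of a starting time $s$, a line $\xi$, a base time $t_b\in[s-\ell_k,s]$, and a number $\phi$. The task is *admissible* if $F(t_b,\xi(t_b))\le\phi$ and the oscillation of $F$ is at most $P$ on the tube
$$
\{(t,y):t_b\le t\le s+n_k,\ \|y-\xi(t)\|\le D_k\}.
$$
The next proposition is the core of the construction. It either carries the low value at the base forward in time, or proves that all later low points are far from the line.

**Proposition 4.1.** *For $0\le k\le K$ and every task of level $k$, there is a causal maneuver on $[s,s+n_k]$ that starts and ends on $\xi$ and satisfies $\|u\|\le C_m\Lambda^2$. It returns either a point $(t,y)$ of the tube with $t\geq s$, or a unit vector $\nu$. If the task is admissible, then the following hold:*

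*(1) A returned point satisfies $F(t,y)\le\phi+n_k$.*

*(2) A returned vector satisfies $\langle\nu,y-\xi(t)\rangle\ge w_k(t-t_b)$ whenever $t\ge s+2\ell_k$ and $F(t,y)\le\phi$.*

*Proof.* For $k=0$, stay on $\xi$ and measure $f$ and $g=\nabla f$ at $y_0=\xi(s)$. Choose a unit vector $\nu$ with $g=-\|g\|\nu$. If $F(s,y_0)\le\phi+\|g\|$, return $(s,y_0+\nu)$. Smoothness gives $F(s,y_0+\nu)\le\phi+\frac12$. Otherwise, return $\nu$. By convexity, $F(s,y)\le\phi$ then implies $\|g\|\langle\nu,y-y_0\rangle>\|g\|$, and so $\langle\nu,y-y_0\rangle\ge1$. Lemma 4.3 with $t'=s$ gives (2).

Now let $k\ge1$, and write $n=n_{k-1}$, $M=M_k$, $\eta=\eta_k$, and $t_e=s+2\ell_k$.

*Step 1: The maneuver.* We generate points $p_i=(t_i,y_i)$, numbers $H_i$, and targets $z_i$, starting from
$$
p_{-1}=(t_b,\xi(t_b)),\quad H_{-1}=0,\qquad p_0=(s,\xi(s)),\quad H_0=P,\qquad z_0=\xi(t_e).
$$
Round $i\in\{0,\dots,M-2\}$ occupies $[s+3in,s+3(i+1)n]$. With $j_i$ and $\theta_i$ as defined before Lemma 4.1, set
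$$
(\bar t,\bar y)=(1-\theta_i)p_i+\theta_ip_{j_i},\qquad\bar H=(1-\theta_i)H_i+\theta_iH_{j_i},\qquad\bar\phi=\phi+\bar H+2in .
$$
Let $\xi_i$ be the line through $(\bar t,\bar y)$ and $(t_e,z_i)$. In the first third of the round, move from $\xi$ to $\xi_i$. In the second third, run the maneuver of level $k-1$ for the task $(s',\xi_i,\bar t,\bar\phi)$, where $s'=s+(3i+1)n$. In the last third, move back to $\xi$. Then update as follows.

- If a point was returned, call it $p_{i+1}$, and set $H_{i+1}=\bar H-1$ and $z_{i+1}=z_i$.
- If a vector $\nu_i$ was returned, let $p_{i+1}$ be the point of $\xi$ at the end of the round, and set $H_{i+1}=P$ and $z_{i+1}=z_i+\eta\nu_i$.

As soon as $H_{i+1}\le0$, return $p_{i+1}$. If this never happens, put $v=z_{M-1}-z_0$ and return a unit vector $\nu$ with $v=\|v\|\nu$. In either case, stay on $\xi$ until time $s+n_k$.

*Step 2: The subtasks have level $k-1$.* By construction, $s+(3j-2)n\le t_j\le s+3jn$ for $j\ge0$, and $t_b\le\bar t\le s+3in$. If $j_i\ge0$, then $i-j_i+1\le2|I_i|$, and so
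$$
s'-\bar t\le3n+6\theta_i|I_i|n\le3n+6\Lambda n .
$$
If $j_i=-1$, then $\theta_i\le\Lambda/M$ and $s'-t_b\le2\ell_k$, and so $s'-\bar t\le3n+2\Lambda\ell_k/M$. Since $3n\le\ell_k/M$, both bounds are at most $3\Lambda\ell_k/M=\ell_{k-1}$.

*Step 3: The input bound.* We have $\|z_i-z_0\|\le M\eta$. Suppose that $\|y_j-\xi(t_j)\|\le M\eta+iD_{k-1}$ for all $j\le i$, which is true for $i=0$. The affine map $\xi_i-\xi$ obeys the same bound at $\bar t$ and at $t_e$, and hence on $[\bar t,t_e]$. Therefore
$$
\|y_{i+1}-\xi(t_{i+1})\|\le M\eta+(i+1)D_{k-1}\le D_k .
$$
By induction, all points $p_i$ and the tubes of all subtasks lie in the tube of the given task. Moreover, $\|\xi_i-\xi\|\le D_k$ throughout round $i$, so $\|\dot\xi_i-\dot\xi\|\le D_k/n$.

Fix a smooth function $\chi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. A transfer starting at time $t'$ is performed by
$$
x(t)=\xi(t)+\chi\Big(\frac{t-t'}n\Big)\big(\xi_i(t)-\xi(t)\big),
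$$
and the return uses $1-\chi$ in place of $\chi$. By Lemma 4.2(2), the input has norm at most $C_mD_k/n^m\le C_m\Lambda^2$. Transfers of different levels take place at disjoint times, so this constant does not depend on $k$.

So far, admissibility has not been used. We assume it from now on.

*Step 4: Proof of (1).* We claim that
$$
F(p_i)\le\phi+H_i+2in\qquad(i\ge0). \tag{4.1}
$$
For $p_0$, and for the points chosen on $\xi$ after a vector is returned, this follows from the oscillation bound. If (4.1) holds up to index $i$, then $F(p_{-1})\le\phi$ and convexity give $F(\bar t,\bar y)\le\bar\phi$. By Step 3, the subtask of round $i$ is admissible. A point returned by it satisfies
$$
F(p_{i+1})\le\bar\phi+n\le\phi+H_{i+1}+2(i+1)n .
$$
This proves (4.1). If $H_{i+1}\le0$, then $F(p_{i+1})\le\phi+2Mn\le\phi+n_k$.

*Step 5: Proof of (2).* Suppose that all $H_i$ with $i\geq0$ are positive. They are at most $P$, so Lemmas 4.1 and 4.2(1) show that at least $M/16$ rounds return a vector.

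Let $F(t_e,y)\le\phi$. In every round, $\bar\phi\ge\phi$, $t_e\ge s'+2\ell_{k-1}$, and $t_e-\bar t\ge\ell_k$. Thus each returned vector satisfies $\langle\nu_i,y-z_i\rangle\ge\eta$, which implies
$$
\|y-z_{i+1}\|^2\le\|y-z_i\|^2-\eta^2 .
$$
Summing over these rounds gives
$$
2\langle v,y-z_0\rangle\ge\|v\|^2+\frac{M\eta^2}{16}\ge\frac{\sqrt M\,\eta}2\|v\| .
$$
Hence $v\ne0$ if such a $y$ exists, and $\langle\nu,y-\xi(t_e)\rangle\ge\sqrt M\eta/4$. Since $t_e-t_b\le3\ell_k$ and $\sqrt M\eta/(12\ell_k)=w_k$, Lemma 4.3 gives (2). □

We next turn the maneuver of the top level into a contraction of the optimality gap.

**Lemma 4.4.** *Let $f\in\mathscr F_{\mu,L}$ and $\Delta>0$, and let the plant be at rest at $y_0$. There is a causal motion with $\|u\|\le A$ that ends at rest at a point $y_1$ and lasts at most*
$$
C_m\,\Xi(\kappa)\,\kappa^{\rho_m}\Big(\frac{\sqrt{\Delta/\mu}}A\Big)^{1/m}.
$$
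*If $f(y_0)-f^*\le\Delta$, then $f(y_1)-f^*\le\frac78\Delta$.*

*Proof.* Put $n=n_K$ and $\delta=\sqrt{\Delta/(8Ln)}$. Replace $f$ by $y\mapsto f(y_0+\delta y)/(L\delta^2)$, which belongs to $\mathscr F_{1/\kappa,1}$. In these units, $\Delta$ becomes $8n$. Run the maneuver of level $K$ with
$$
s=0,\qquad\xi\equiv0,\qquad t_b=-n,\qquad\phi=f(0)-2n .
$$
If a point $(t,y)$ is returned, move to rest at $y$ in time $n$. Since $\|y\|\le4n^2$, an input of size $C_m$ suffices. If a vector is returned, remain at $0$.

Suppose that $f(0)-f^*\le8n$. Then $\|x^*\|\le4\sqrt{\kappa n}\le4n^{3/2}$. Since $n\ge384$, we have $\|y-x^*\|\le5n^2$ on the tube. The oscillation of $F$ there is at most $13n^4+4n\le P$, so the task is admissible.

A returned point satisfies $f(y)\le f(0)-n$, and hence has gap at most $7n$. Suppose instead that a vector is returned. If $f(0)-f^*\ge6n$, then $F(2n,x^*)\le\phi$. Proposition 4.1(2) and Lemma 4.2(3) would then give $\|x^*\|\ge3nw_K\ge6\sqrt{\kappa n}$, a contradiction. Thus the final gap is at most $7n$ in both cases.

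To restore the input bound, let one time unit last $h=(C_m\Lambda^2\delta/A)^{1/m}$. The duration is at most $2nh$. The stated estimate follows from Lemma 4.2(3) and $\delta\le\kappa^{-3/4}\sqrt{\Delta/\mu}$. □

We can now prove the main result. Let $T_m^*$ be the infimum of the times $T$ such that some causal algorithm with $\|u\|\le A$ settles in time $T$ on all of $\mathscr F_{\mu,L}(R)$.

**Theorem 4.1** (Optimal settling time)**.** *For all $m\ge2$, $0<\mu\le L$, $A>0$, and $d\ge1$, there is a causal algorithm with $\|u\|\le A$ that settles on every $f\in\mathscr F_{\mu,L}$ in time*
$$
C_m\,\Xi(\kappa)\,\kappa^{\rho_m}\big(\|x^*\|/A\big)^{1/m}.
$$
*It measures only $f$ and $\nabla f$ at the current position. Consequently, if $\kappa\ge33$ and $d\ge m\sqrt\kappa$, then*
$$
\frac1{200}\,\kappa^{\frac12-\frac3{4m}}\Big(\frac RA\Big)^{1/m}\le T_m^*\le C_m\,e^{C(\ln\ln\kappa)^2}\kappa^{\frac12-\frac3{4m}}\Big(\frac RA\Big)^{1/m}.
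$$

*Proof.* Suppose first that a bound $R\ge\|x^*\|$ is given. We begin with a decreasing regularization, as in [1]. Let $\lambda_j=2^{-j}L$ and $f_j=f+\frac{\lambda_j}2\|\cdot\|^2\in\mathscr F_{\lambda_j,2L}$. Comparison with $x^*$ shows that the minimizer $x_j^*$ of $f_j$ satisfies $\|x_j^*\|\le R$.

We bring the plant to rest at points $y_j$ with $f_j(y_j)-f_j^*\le\lambda_jR^2$. The point $y_0=0$ qualifies. For $j\ge1$,
$$
f_j(y_{j-1})-f_j^*\le f_{j-1}(y_{j-1})-f_{j-1}(x_j^*)+\tfrac12\lambda_jR^2\le\tfrac52\lambda_jR^2 .
$$
Since $(7/8)^7<2/5$, seven applications of Lemma 4.4 to $f_j$ produce $y_j$. Summing the durations and using $f_j^*\le f^*+\lambda_jR^2/2$, we obtain
$$
f(y_j)-f^*\le\tfrac32\,2^{-j}LR^2\quad\text{after time at most}\quad C_m\,\Xi(2^j)\,2^{j\rho_m}(R/A)^{1/m}. \tag{4.2}
$$

Take $j=\lceil\log_2\kappa\rceil$. Then apply Lemma 4.4 to $f$ repeatedly, with $\Delta=\frac32(7/8)^i\mu R^2$ for $i=0,1,\dots$. The bounds on the durations form a geometric series, so the whole run lasts at most $C_m\Xi(\kappa)\kappa^{\rho_m}(R/A)^{1/m}$. Since the input is bounded, the state has a limit at the end of the run. Every stage ends at rest and the gaps tend to zero, so this limit is the rest state at $x^*$.

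It remains to remove the knowledge of $R$. If $\nabla f(0)=0$, use $u=0$. Otherwise, try $R=2^l\|\nabla f(0)\|/L$ for $l=0,1,\dots$. The first guess is at most $\|x^*\|$. Whether or not a guess is correct, its run obeys the input and duration bounds and ends at rest. If the gradient vanishes at the end point, stay there. If not, retrace the run backwards to the origin and use the next guess. This process ends with some $R\le2\|x^*\|$, and the durations again sum geometrically.

The lower bound is Corollary 2.1. □

The same construction applies without strong convexity. Consider convex functions with $L$-Lipschitz gradient that have a minimizer of norm at most $R$. Let $\varepsilon_{m,d}(T)$ be the infimum, over causal algorithms in $\mathbb R^d$ with $\|u\|\le A$, of the worst-case value of $f(x(T))-f^*$. Here the algorithm may depend on $T$, $L$, and $R$.

**Corollary 4.1.** *Let $S=T(A/R)^{1/m}$. For fixed $m\geq2$, as $S\to\infty$,*
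$$
\sup_d\varepsilon_{m,d}(T)=LR^2\,S^{-\frac{4m}{2m-3}+o(1)}.
$$
*In particular, the optimal dimension-free rate under bounded acceleration is $T^{-8+o(1)}$.*

*Proof.* The proof of (4.2) does not use strong convexity of $f$. Stopping at the last $y_j$ that (4.2) guarantees by time $T$ gives the upper bound. For the lower bound, apply Corollary 2.1 with $\kappa=(200S)^{1/\rho_m}$ and $\mu=L/\kappa$. □

**Remark 4.1.** The controller uses only differences of values of $f$ along its path. These are integrals of $\langle\nabla f(x),\dot x\rangle$, so gradient measurements suffice. It is a switching controller with memory, its switching times accumulate at the end of each run, and its constants are large. Its role is to identify the optimal exponent.

## 5. COMPARISON WITH TIME-RESCALED FLOWS

This section compares Theorem 3.1 with time changes of
$$
\epsilon X''(s)+X'(s)+\nabla f(X(s))=0,\qquad0\le\epsilon\le1/L, \tag{5.1}
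$$
where $X(0)=0$, and $X'(0)=0$ if $\epsilon>0$. A *time change* is a trajectory $x(t)=X(s(t))$ of (2.1) with $m=2$, where $s$ is continuous and nondecreasing with values in $[0,\infty]$, $s(0)=0$, and $X(\infty):=x^*$. The function $s$ may be chosen with full knowledge of $f$.

The case $\epsilon=0$ gives the orbits of all gradient flows with a positive scalar gain. The case $\epsilon>0$ covers a special case of system (3.1) of [15]. In the notation of that paper, take $\omega=\theta$, $\ell=0$, $u_0=0$, and constants $\lambda,\alpha$ satisfying its condition $\lambda\alpha^2>L$. The substitution $ds=\theta\,dt/\alpha$ then gives (5.1) with $\epsilon=1/(\lambda\alpha^2)$, whatever the time-varying coefficients inside $\theta$ are.

**Proposition 5.1.** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $d\ge2\sqrt\kappa$, and $\epsilon\in[0,1/L]$. Then there exists $f\in\mathscr F_{\mu,L}(R)$ such that every time change of (5.1) that settles in time $T$ satisfies*
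$$
\int_0^T\|\ddot x\|^2dt\ge c\,\frac{\kappa R^2}{T^3}.
$$
*In particular, $\|\ddot x\|\le A$ forces $T\ge c\,\kappa^{1/4}\sqrt{R/A}$.*

*Proof.* By scaling, assume that $\mu=1$, $T=1$, and $R=\sqrt2$. Let $y$ solve $\epsilon y''+y'+y=0$ with $y(0)=1$, and with $y'(0)=0$ if $\epsilon>0$. The explicit solution shows that, for large $\kappa_0$, the function $y$ is positive and decreasing, and $\frac1{10}\le-y'\le1$ on $[1,2]$.

Put $n=\lceil\sqrt\kappa\rceil$ and $s_i=1+(i-1)/n$ for $1\le i\le n+1$. Number the coordinates from $0$, and translate them so that the initial point is $(1,n^{-1/2},\dots,n^{-1/2},0,\dots,0)$, with $n$ entries equal to $n^{-1/2}$. Define
$$
f(v)=\frac12\|v\|^2+\frac{\kappa-1}2\sum_{i=1}^n\big(n^{-1/2}y(s_i)-v_i\big)_+^2 .
$$
Then $f\in\mathscr F_{1,\kappa}$, and its minimizer is within distance $\sqrt2$ of the initial point.

We have $X_0=y$. For $1\le i\le n$, the function $W_i=X_i-n^{-1/2}y$ vanishes on $[0,s_i]$ and satisfies
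$$
\epsilon W_i''+W_i'+W_i=(\kappa-1)\big(n^{-1/2}(y(s_i)-y(s))-W_i\big)_+ .
$$
Let $b=1/(20\sqrt n)$. We claim that $|W_i'|>b$ somewhere in $[s_i,s_i+4/\kappa]\subseteq[s_i,s_{i+1}]$. Otherwise, the right-hand side is at least $(\kappa-1)b(s-s_i)$ on this interval. Integration then gives $5/\kappa\ge8(\kappa-2)/\kappa^2$, which is false for $\kappa\geq6$.

Since $y>0$, settling requires $s(1)=\infty$. While $s\in[1,2]$, the function $s=y^{-1}(x_0)$ is continuously differentiable. Let $t_i$ be the first time with $s=s_i$, and let $J_i=[t_i,t_{i+1}]$. At least $n/2$ of these intervals have length at most $2/n$. On each such interval, $x_0$ drops by at least $1/(10n)$, so $|\dot x_0|\ge1/20$ somewhere. We distinguish two cases.

*Case 1: $|\dot x_0|\le1/40$ somewhere in $J_i$.* The Cauchy–Schwarz inequality gives $\int_{J_i}\|\ddot x\|^2dt\ge cn$.

*Case 2: $|\dot x_0|>1/40$ throughout $J_i$.* Then $\dot s\ge1/40$ on $J_i$. The quantity $\dot x_i-n^{-1/2}\dot x_0=\dot sW_i'$ vanishes at $t_i$ and exceeds $b/40$ in modulus within time $160/\kappa$. Hence $\int_{J_i}\|\ddot x\|^2dt\ge cb^2\kappa\geq c\kappa/n$.

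In both cases, the interval contributes at least $c\sqrt\kappa$. Summing over at least $n/2$ intervals completes the proof. □

## 6. CONCLUSION

For deterministic algorithms in dimension at least $m\sqrt\kappa$, we showed that the optimal settling time of an $m$-th order plant with bounded input has exponent $\frac12-\frac3{4m}$ in the condition number. For second-order plants, we determined the optimal control energy up to absolute constants and attained it with explicit time-varying dynamics. These dynamics improve on every time rescaling of the gradient flow by a factor of at least order $\sqrt\kappa$ in worst-case energy. We have not determined whether the factor $e^{C(\ln\ln\kappa)^2}$ in Theorem 4.1 can be removed, nor the optimal settling time in lower dimensions.
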